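# The Curse of Independence for Graphs: The Maximum Inducibility of an Asymmetric Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph generators draw node positions independently and then connect each pair according to a similarity function. Such a generator outputs a prescribed set of $n$ distinct *points* with probability at most about $e^{-n}$. We study the corresponding question for *graphs*, where many different point sets can represent the same target. We prove that, for any latent space, distribution and similarity function, a prescribed $n$-node graph $G$ is generated up to isomorphism with probability at most $|\mathrm{Aut}(G)|\exp(-n/(\log n)^{1+o(1)})$. The exponent of the logarithm is optimal: we construct asymmetric graphs that attain it, so no bound $e^{-\Omega(n)}$ holds for them. In the language of extremal graph theory, the largest inducibility of an asymmetric graph is $\exp(-n/(\log n)^{1+o(1)})$. To our knowledge, the best published upper bound on this quantity was $o(1)$.

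## 1 Introduction

A basic way to generate a graph is to give every node an independent latent position and to decide each edge from the positions of its endpoints. Random geometric graphs, stochastic block models and graphons all have this form (Lovász, 2012). So do neural generators that apply one network to the noise of each node separately.

The authors of GG-GAN (Anonymous, 2020) argue that these generators suffer from a *curse of independence*, and they use this to motivate architectures in which nodes interact. Their evidence is a bound of $O(ne^{-n})$ on the probability of sampling any given set of $n$ distinct positions.

A graph generator, however, need not hit any particular positions. It has three further freedoms: (1) *Representation*: infinitely many point sets may encode the same graph. (2) *Roles*: one position may represent different nodes in different samples. (3) *Similarity*: the latent space and the similarity function may be tailored to the target. These freedoms can remove the curse entirely. A star of any size, for example, can be generated with probability at least $1/e$.

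### 1.1 Independent graph generation

We determine how much these freedoms can help when the target has little symmetry. There are two contributions.

**I. The curse holds for every graph with few automorphisms (Theorem 1).** An independent generator produces $G$ with probability at most $|\mathrm{Aut}(G)|\exp(-n/(\log n)^{1+o(1)})$. No assumption is made on the density, degrees or connectivity of $G$.

**II. The logarithmic loss is necessary (Theorem 2).** Some connected graphs with no nontrivial automorphism can be generated with probability $\exp(-O(n(\log\log n)^2/\log n))$.

### 1.2 Relation to existing work

The best probability with which an independent generator produces $G$ is the *inducibility* of $G$. It was introduced by Pippenger & Golumbic (1975), who showed that it is at least $n!/(n^n-n)=e^{-n+o(n)}$. This rate is known to be correct for several special families:

- random graphs (Fox, Huang & Lee; Yuster, 2019);
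- certain Cayley graphs (Fox et al., 2021; Kiem & Wei, 2026);
- cycles (Pippenger & Golumbic, 1975; Král' et al., 2019), whose exact inducibility for large $n$ is determined in arXiv:2612.35147.

In particular, Yuster treats *strongly asymmetric* graphs. This is a pseudorandomness condition which requires, among other things, that all degrees lie between $0.4n$ and $0.6n$.

Much less is known about arbitrary graphs. The edge-statistics conjecture of Alon et al. (2020), proved by Kwan et al. (2019), Fox & Sauermann (2020) and Martinsson et al. (2019), gives the bound $1/e+o(1)$ for graphs that are neither complete nor empty. The closest result to ours is due to Ueltzen (2024): the inducibility is bounded away from zero exactly when $|\mathrm{Aut}(G)|\ge(n-O(1))!$. For asymmetric graphs this gives $o(1)$.

In graph learning, Chanpuriya et al. (2024) bound the number of triangles produced by node-independent models in terms of the overlap between samples. Vignac & Frossard (2022) propose an alternative to independent sampling of positions. Neither work bounds the probability of an isomorphism class.

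Our proof borrows several tools. Exposing nodes one at a time and comparing their candidate sets goes back to Pippenger & Golumbic. Identifying nodes by their neighbors in a small set is the signature method of Fox, Huang & Lee. Lemma 1 is a standard relative entropy argument (cf. Csiszár, 1984; Gavalakis & Kontoyiannis, 2021). Flips are a familiar device in structural graph theory (see Toruńczyk, 2023).

**Notation.** Graphs are simple and undirected. The target $G$ has node set $V$, with $|V|=n$, and adjacency entries $G(u,v)$. It is *asymmetric* if $|\mathrm{Aut}(G)|=1$. We write $N(u)$ for the neighborhood of $u$. Two nodes are *twins* if every other node is adjacent to both or to neither. A set is *dominating* if every node outside it has a neighbor in it. Logarithms are natural, and $\ell=\log n$. Entropy and relative entropy are denoted by $\mathrm{Ent}$ and $\mathrm{KL}$. Proofs are deferred to Appendix A.

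## 2 Fundamentals of independent graph generation

This section defines the model (Section 2.1) and states our results (Section 2.2).

### 2.1 From point sets to graphs

An *independent generator* consists of a probability space $(\Omega,\mu)$ and a symmetric measurable function $\kappa:\Omega^2\to[0,1]$. It samples $x_1,\dots,x_n$ independently from $\mu$ and joins each pair $i,j$ independently with probability $\kappa(x_i,x_j)$. We set
$$\mathrm{ind}(G)=\sup_{\Omega,\mu,\kappa}\ \Pr(\text{the output is isomorphic to }G).$$
The generator may depend on $G$ in any way.

### 2.2 The curse of independence

Our main result is the following.

**Theorem 1.** *For every $c>0$ there is $n_0$ such that every graph $G$ with $n\ge n_0$ nodes satisfies*
$$\mathrm{ind}(G)\le|\mathrm{Aut}(G)|\,\exp\!\Big(-\frac{n}{(\log n)^{1+c}}\Big).$$

One might expect an asymmetric target to cost a constant factor per node, since every node has its own role. This is false. Suppose that the target consists of many small, pairwise different pieces which exhaust most of the pieces of their kind. A generator can then produce the pieces at random, in any order, and pay only a small factor per piece.

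**Theorem 2.** *For every large $n$ there is a connected asymmetric graph $G$ with $n$ nodes such that*
$$\mathrm{ind}(G)\ge\exp\!\Big(-(1+o(1))\frac{n(\log\log n)^2}{\log n}\Big).$$
*This probability is achieved by thresholding inner products of independent vectors.*

Together, the two theorems give
$$\max_{G\text{ asymmetric},\ |V|=n}\mathrm{ind}(G)=\exp\!\big(-n/(\log n)^{1+o(1)}\big).$$

Sharing a random context vector between nodes that do not otherwise interact yields a mixture of independent generators. This does not lift the curse.

**Corollary 1.** *Fix $c>0$ and let $n\ge n_0$. Let $\mathcal Q$ be the law of the isomorphism class produced by any mixture of independent generators. Then every distribution $\mathcal P$ on isomorphism classes of $n$-node graphs satisfies*
$$\mathrm{KL}(\mathcal P\,\|\,\mathcal Q)\ge\frac n{(\log n)^{1+c}}-\mathrm{Ent}(\mathcal P)-\mathbb E_{G\sim\mathcal P}\log|\mathrm{Aut}(G)|.$$

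Taking $\mathcal P=\mathcal Q$ shows that the output of any such generator has nearly linear entropy or, on a logarithmic average, nearly exponentially many automorphisms.

## 3 Why independence forces symmetry

We prove Theorem 1 by contradiction. If it fails, then for some fixed $c\in(0,1)$ there is a sequence of targets $G$, with $n\to\infty$, and of finite *host* graphs on node sets $\Omega$, with the following property (Appendix A.1). Let $\mu$ be uniform on $\Omega$, let $A$ be the adjacency matrix of the host, and let $p$ be the probability that $(\Omega,\mu,A)$ generates $G$. Then
$$K:=\log(1/p)=O(n/\ell^{1+c}),\qquad\log|\mathrm{Aut}(G)|=O(n/\ell^{1+c}).\tag{1}$$

We assume (1) throughout this section. Asymptotic notation refers to this sequence, and we may pass to subsequences. Elements of $\Omega$ are called *points*, and elements of $V$ *nodes*.

We ask how a fresh random point attaches to a random copy of $G$. Lemma 2 shows that it has many likely ways to attach, since otherwise twins would be common. Lemma 7 shows that it has few.

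### 3.1 Fresh points imitate hidden nodes

A *copy* is a tuple $x\in\Omega^V$ with $A(x_u,x_v)=G(u,v)$ for all $u\ne v$. Let $X$ be a uniformly random copy, and let $Y\sim\mu$ be independent of everything else. For $U\subseteq V$, the *cell* of a point $y$ over $U$ is
$$C_U(y)=\{y'\in\Omega:\ A(y',X_u)=A(y,X_u)\text{ for all }u\in U\}.$$
The *cost* of $U$ is
$$\gamma(U)=|U|\,\ell-\mathrm{KL}(X_U\,\|\,\mu^U)\le|U|\,\ell.$$
It measures the price of revealing which points represent the nodes of $U$.

A *$j$-split outside $S\subseteq V$* consists of a uniformly random $j$-subset $D\subseteq V\setminus S$, the set $R=V\setminus(S\cup D)$, and a uniformly random $v\in D$, all independent of $X$. We put $R^+=R\cup\{v\}$. Given $R^+$, the node $v$ is uniform in $R^+$.

A *test* is a statement about a point $y$ whose truth is determined by $y$, the tuple $X_S$, and the unordered multiset $\{X_u:u\in R\}$.

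**Lemma 1.** *For a $j$-split outside $S$ and any test,*
$$\big|\Pr(X_v\text{ passes})-\Pr(Y\text{ passes})\big|\le\sqrt{(K+\gamma(S))/j}.$$
*If the test uses $X_S$ only as a multiset, then $\gamma(S)$ may be replaced by $\log\binom n{|S|}$.*

**Lemma 2.** *Let $\mathcal L$ be a family of at most $\ell^{c/10}n$ cells over $V$, determined by $X$ and by randomness independent of $Y$. Then $\Pr(C_V(Y)\in\mathcal L)=o(1)$.*

### 3.2 Making the target sparse

Fix $S\subseteq V$. The *color* of a node $u\notin S$ is $\mathrm{col}(u)=N(u)\cap S$. The color of a point $y$ is $\{u\in S:A(y,X_u)=1\}$. A *flip over $S$* is a colored graph $H$ on $V\setminus S$ of the form
$$H(u,w)=G(u,w)\oplus\varphi(\mathrm{col}(u),\mathrm{col}(w))\qquad(u\ne w),$$
where $\varphi$ is symmetric with values in $\{0,1\}$ and $\oplus$ is addition modulo 2.

When working with $H$, we call a point $y$ *adjacent* to a node $u$ if $A(y,X_u)\oplus\varphi(\mathrm{col}(y),\mathrm{col}(u))=1$. For $R\subseteq V\setminus S$, this defines a colored graph $H[R]+y$ with one extra node. The following facts are immediate.

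- Up to relabeling $R$, the graph $H[R]+y$ is determined by $y$, $X_S$ and the multiset $\{X_u:u\in R\}$. Tests may therefore refer to it.
- For $v\notin S\cup R$, we have $H[R]+X_v=H[R\cup\{v\}]$.
- The color of $y$ and its neighbors in $R$ determine $C_{S\cup R}(y)$, and conversely.
- A color-preserving automorphism of $H$, extended by the identity on $S$, is an automorphism of $G$.
- For $T\supseteq S$, the graph $H[V\setminus T]$, with refined colors, is a flip over $T$.

The next lemma makes any graph sparse, and it can be iterated.

**Lemma 3.** *Let $H$ be a flip over $S$ with maximum degree at most $\Delta$, and let $\Delta,L\ge2$. There are a set $S'\supseteq S$ with $|S'\setminus S|\le5n/L$ and a flip over $S'$ with maximum degree at most $L^2(8+6\log\Delta)$.*

Under (1), a flip over a set of small cost cannot fall apart into small pieces, and it is easy to dominate.

**Lemma 4.** *Let $\lambda=\lambda(n)$ be an integer with $1\le\lambda\le2\ell^{1+c/2}$. Let $H$ be a flip over $S$, where $|S|=o(n)$ and $\gamma(S)\le o(n/\lambda)$. Then only $o(n)$ nodes lie in components of $H$ with at most $\lambda$ nodes.*

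**Lemma 5.** *Let $H$ be a flip over $S$, where $|S|=o(n)$ and $\gamma(S)\le o(n)$. Then $H$ has a dominating set of size $o(n)$.*

### 3.3 Few cells suffice

Revealing an arbitrary node can cost $\log n$. Revealing nodes along a tree in a sparse flip is much cheaper.

**Lemma 6.** *Every $J\subseteq V$ with $|J|=o(n)$ is contained in a set $T$ with $|T|=o(n)$ and $\gamma(T)\le o(n)+O(|J|\log\ell)$.*

This saving pays for a second application of Lemma 3, which lowers the degrees from a power of $\log n$ to a power of $\log\log n$. The second application is what gives the sharp exponent.

**Lemma 7.** *There is a family $\mathcal L$ as in Lemma 2 with $\Pr(C_V(Y)\in\mathcal L)=1-o(1)$.*

Lemmas 2 and 7 contradict each other, which proves Theorem 1.

## 4 Conclusions

The curse of independence survives the passage from point sets to asymmetric graphs, at the price of a factor $(\log n)^{1+o(1)}$ in the exponent. No latent dimension, similarity function or shared context avoids it.

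Two questions remain. First, our argument gives no explicit rate for the $o(1)$, and we do not know whether the factor $(\log\log n)^2$ in Theorem 2 is optimal. Second, Theorem 1 is uninformative once $\log|\mathrm{Aut}(G)|\ge n/\log n$, and the trade-off between symmetry and inducibility in that range is left open.

## A Deferred proofs

### A.1 Proof of Theorem 1

It suffices to treat $c\in(0,1)$. Suppose that the bound fails for a sequence of graphs with $n\to\infty$. Since $\mathrm{ind}(G)\le1$, we have $\log|\mathrm{Aut}(G)|\le n/\ell^{1+c}$. Moreover, some generator produces $G$ with probability greater than $\exp(-n/\ell^{1+c})$.

Run this generator on $n^2$ nodes, and sample $n$ of those nodes uniformly with replacement. They are distinct with probability at least $1/2$. Hence some outcome on $n^2$ nodes is a host with $p\ge\frac12\exp(-n/\ell^{1+c})$. This gives (1), under which Lemmas 2 and 7 contradict each other. ∎

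We record two facts about the cost for use below. The set of copies has measure $p\,|\mathrm{Aut}(G)|/n!$, so
$$\gamma(V)=\log\frac{n^n\,p\,|\mathrm{Aut}(G)|}{n!}\ge-K.\tag{2}$$
Next, let $U,U'$ be disjoint, and suppose that $X_{U'}$ always lies in a set $\Sigma\subseteq\Omega^{U'}$ determined by $X_U$. A distribution supported on $\Sigma$ has relative entropy at least $-\log\mu^{U'}(\Sigma)$, so the chain rule gives
$$\gamma(U\cup U')\le\gamma(U)+\mathbb E\log\big(n^{|U'|}\mu^{U'}(\Sigma)\big).\tag{3}$$
For $U'=\{v\}$ we may take $\Sigma=C_U(X_v)$, which is determined by $X_U$ and the fixed graph $G$.

### A.2 Proof of Theorem 2

*Parameters.* Let $\lambda=\lfloor\ell/(2\log\ell)\rfloor$, and let $k$ be the least integer with $\binom k\lambda\ge n/\lambda$. Since $\binom{\lambda^2}\lambda\le(e\lambda)^\lambda\le\sqrt n$, we have $k>\lambda^2$. Since $\binom k\lambda\ge(k/\lambda)^\lambda$, we have $k\le\lceil\lambda n^{1/\lambda}\rceil=O(\ell^3)$. By minimality, $\binom k\lambda=\frac k{k-\lambda}\binom{k-1}\lambda\le2n/\lambda$.

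Choose $h\in[k,k+\lambda)$ so that $M=(n-h)/\lambda$ is an integer. Then $\frac14\binom k\lambda\le M\le\binom k\lambda$. Fix a family $\mathcal F$ of $M$ distinct $\lambda$-subsets of $[k]$.

*The target.* Take $h$ hubs, numbered $1,\dots,h$. On them, place the complement of the tree formed by three paths of lengths $1$, $2$ and $h-4$ with a common endpoint. This graph is connected and asymmetric, and its minimum degree is $h-4>\lambda$. For every $I\in\mathcal F$, add a clique $\{(I,i):i\in I\}$, and join $(I,i)$ to hub $i$. The resulting graph $G$ is connected and has $n$ nodes.

Clique nodes have degree $\lambda$, so any automorphism preserves the set of hubs and hence fixes each hub. It therefore permutes the cliques while preserving the second coordinate $i$. The sets $I$ are distinct, so the automorphism is the identity.

*The generator.* The latent points are the $h$ hubs, each of mass $1/n$, and the pairs $(t,i)\in[M]\times[k]$, each of mass $\lambda/(nk)$. Hubs are joined as in $G$. The point $(t,i)$ is joined to hub $i$ and to every other point $(t,i')$.

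Each bijection $\tau:\mathcal F\to[M]$ gives a different set of $n$ distinct points that induces $G$, namely the hubs and the pairs $(\tau(I),i)$ with $i\in I$. The success probability is therefore at least
$$M!\,\frac{n!}{n^n}\Big(\frac\lambda k\Big)^{M\lambda}\ge e^{-h}\Big[\frac Me\Big(\frac\lambda{ek}\Big)^\lambda\Big]^M.$$
From $k>\lambda^2$ and $\lambda!\le e\sqrt\lambda\,(\lambda/e)^\lambda$ we obtain
$$M\ge\frac{k^\lambda}{8\,\lambda!}\ge\frac{(ek/\lambda)^\lambda}{8e\sqrt\lambda}.$$
So the success probability is at least
$$e^{-h}\big(8e^2\sqrt\lambda\big)^{-M}=\exp\!\big(-(1+o(1))\,n(\log\ell)^2/\ell\big).$$

Finally, the latent adjacency matrix plus a large multiple of the identity is a Gram matrix. Thresholding the corresponding inner products at $1/2$ reproduces the adjacency of distinct points, and we counted only samples of distinct points. ∎

### A.3 Proof of Corollary 1

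Averaging Theorem 1 over the mixture gives $-\log\mathcal Q(G)\ge n/\ell^{1+c}-\log|\mathrm{Aut}(G)|$. Take the expectation under $\mathcal P$ and subtract $\mathrm{Ent}(\mathcal P)$. ∎

### A.4 Proof of Lemma 1

List the entries of $X$ in a uniformly random order. The resulting tuple is uniform among the tuples that induce a graph isomorphic to $G$. Its density with respect to $\mu^n$ is thus at most $1/p$.

Let $s=|S|$. Condition on the order beginning with $S$ in a fixed arrangement. This event has probability at least $n^{-s}$, so the conditioned tuple has relative entropy at most $K+s\ell$ with respect to $\mu^n$.

Let $a_i$ be the expected relative entropy, with respect to $\mu$, of entry $s+i+1$ given all earlier entries. By the chain rule,
$$\sum_{i=0}^{n-s-1}a_i\le K+s\ell-\mathrm{KL}(X_S\,\|\,\mu^S)=K+\gamma(S).$$
The last $n-s$ entries are exchangeable given the first $s$. By convexity of relative entropy, $0\le a_i\le a_{i+1}$. Hence $a_{n-s-j}\le(K+\gamma(S))/j$.

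The number $a_{n-s-j}$ is also the relative entropy between two joint laws: the first $n-j$ entries followed by the next entry, and the same entries followed by $Y$. Pinsker's inequality proves the first claim.

For the second claim, condition only on the first $s$ nodes forming the set $S$. This event has probability $\binom ns^{-1}$, so $\sum_ia_i\le K+\log\binom ns$. The rest is unchanged. ∎

### A.5 Proof of Lemma 2

Put $B=\ell^{c/10}$, $\eta=\ell^{-c/3}$ and $j=\lceil\eta n/\ell\rceil$. By (1), Lemma 1 has error $O(\eta)$ for $j$-splits and $(j+1)$-splits outside $\emptyset$.

*Deleting few nodes creates few twins.* Let $R$ be a uniformly random subset of $V$ of a fixed size at least $n-j$. We claim that the expected number of nodes with a twin in $G[R]$ is $O(\eta n)$.

Let $m_R(u)$ count the nodes $u'\in V$ with $N(u')\cap R=N(u)\cap R$. Let $\xi\in\{0,1\}^V$ indicate the neighborhood of a uniformly random node. Then $\mathrm{Ent}(\xi_R)=\ell-\frac1n\sum_u\log m_R(u)$. Shearer's inequality (Chung et al., 1986) gives $\mathbb E_R\,\mathrm{Ent}(\xi_R)\ge\frac{|R|}n\mathrm{Ent}(\xi)$. Therefore
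$$\mathbb E\sum_u\log m_R(u)\le j\ell+\sum_u\log m_V(u)\le j\ell+2\log|\mathrm{Aut}(G)|=O(\eta n).$$
The second inequality holds because nodes with equal neighborhoods can be permuted freely, and $m^m\le(m!)^2$.

A node with a nonadjacent twin in $G[R]$ has $m_R(u)\ge2$. Adjacent twins are handled in the same way, using $N(u)\cup\{u\}$ in place of $N(u)$. This proves the claim.

*Heavy cells create many twins.* Call a cell *heavy* if its mass is at least $1/(B^2n)$, and let $f$ be the probability that $C_V(Y)$ is heavy. Take a $j$-split outside $\emptyset$, and write $C^u=C_{R\setminus\{u\}}(X_u)$ for $u\in R$.

For a uniformly random $u\in R$, the pair $(R\setminus\{u\},u)$ is distributed as the pair $(R,v)$ of a $(j+1)$-split. Cells only grow when nodes are removed, so Lemma 1 shows that $C^u$ is heavy with probability at least $f-O(\eta)$. By the claim, the same bound holds if we also require that $u$ has no twin in $G[R]$.

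If $u\ne u'$ and $C^u$ meets $C^{u'}$, then $u$ and $u'$ are twins in $G[R]$. The cells $C^u$ of nodes without twins are thus disjoint. Hence $Y$ passes the test "$y\in\bigcup_{u\in R}C^u$" with probability at least $(f-O(\eta))/(2B^2)$.

On the other hand, $X_v$ passes this test only if $v$ has a twin in $G[R^+]$, which has probability $O(\eta)$. Lemma 1 now gives $f=O(B^2\eta)=o(1)$.

The cells of $\mathcal L$ that are not heavy have total mass at most $1/B$. So $\Pr(C_V(Y)\in\mathcal L)\le f+1/B=o(1)$. ∎

### A.6 Proof of Lemma 3

All neighborhoods in this proof are taken in $H$. Start with $S_a=\emptyset$. As long as some node has more than $L$ neighbors that have no neighbor in $S_a$, add it to $S_a$. At the end, $|S_a|\le n/L$. Let $U$ be the set of nodes with no neighbor in $S_a$. Every node has at most $L$ neighbors in $U$, so at most $Ln$ edges meet $U$.

Form $S_b$ by including each node of $H$ independently with probability $1/L$. Partition the nodes of $H$ outside $U$ into classes according to their neighbors in $S_a\cup S_b$. Let $r(u)$ be the maximum of $|N(u)\triangle N(u')|$ over $u'$ in the class of $u$.

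At most $\Delta$ nodes have the same neighbors in $S_a$ as a given $u\notin U$. Thus $\Pr(r(u)>x)\le\min(1,\Delta e^{-x/L})$, and integration gives $\mathbb E\,r(u)\le L(1+\log\Delta)$. By Markov's inequality, we can fix $S_b$ so that
$$|S_b|\le3n/L,\qquad\sum_ur(u)\le3nL(1+\log\Delta).$$

For classes $I,J$, possibly equal, consider the block $I\times J$ of the adjacency matrix. For any $u'\in I$ and $w'\in J$, the number of minority entries in the block is at most the number of entries different from $H(u',w')$. Compare $H(u,w)$ with $H(u',w')$ through $H(u',w)$, and average over $u'$ and $w'$. This bounds the number of minority entries by
$$\sum_{u\in I}\mathbb E_{u'\in I}\big|(N(u)\triangle N(u'))\cap J\big|+\sum_{w\in J}\mathbb E_{w'\in J}\big|(N(w)\triangle N(w'))\cap I\big|.$$
The sum of these bounds over all ordered pairs $I,J$ is at most $2\sum_ur(u)$.

Complement the edges in every block in which ones form a strict majority. The resulting graph has degree sum at most $nL(8+6\log\Delta)$. So at most $n/L$ of its nodes have degree greater than $L^2(8+6\log\Delta)$. Let $S'$ consist of these nodes together with $S\cup S_a\cup S_b$.

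The color of a node over $S'$ determines its $H$-neighbors in $S_a\cup S_b$, and hence its class or its membership in $U$. The new graph, restricted to $V\setminus S'$, is therefore a flip over $S'$. ∎

### A.7 Proof of Lemma 4

Call a component *small* if it has at most $\lambda$ nodes. Suppose that, along a subsequence, at least $\alpha n$ nodes lie in small components, for a fixed $\alpha>0$. Set
$$m=\lceil12\lambda/\alpha\rceil,\qquad j=\lfloor(n-|S|)/m\rfloor,\qquad\Lambda=16/\alpha.$$
For a $j$-split outside $S$, the error in Lemma 1 is $o(1)$.

*The test.* Let $Q_R(y)\subseteq R$ be the set of other nodes in the component of $y$ in $H[R]+y$. For $w\in R$, put
$$\rho_R(w)=\mu\{y:\ w\in Q_R(y),\ |Q_R(y)|<\lambda\}.$$
A point $y$ passes if both of the following hold:

1. Its component, rooted at $y$, is isomorphic as a rooted colored graph to a small component of $H$ with some choice of root.
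2. Every $w\in Q_R(y)$ satisfies $\rho_R(w)\le\Lambda\lambda/n$.

With probability at least $\alpha(1-\lambda/m)\ge11\alpha/12$, the node $v$ lies in a small component $F$ of $H$ with $F\subseteq R^+$. In that case $X_v$ satisfies condition 1, and $Q_R(X_v)=F\setminus\{v\}$. Furthermore, if $w\in F\setminus\{v\}$ and $w\in Q_R(y)$, then $Q_{R^+}(y)=Q_R(y)\cup F$. Consequently
$$\rho_R(w)\le\mu\{y:\ v\in Q_{R^+}(y),\ |Q_{R^+}(y)|<2\lambda\}.$$
Given $X$ and $R^+$, the right-hand side sums to at most $2\lambda$ over the choices of $v\in R^+$. Since $|R^+|\ge n/2$, it exceeds $\Lambda\lambda/n$ with probability at most $4/\Lambda=\alpha/4$. So $X_v$ passes with probability at least $2\alpha/3$, and $Y$ with probability at least $2\alpha/3-o(1)$.

*Discarding symmetric components.* Call a component of $H$ *movable* if some color-preserving automorphism of $H$ moves one of its nodes. An isomorphism class of $r$ movable components contributes a factor of at least $\max(2,r!)\ge2^{r/2}$ to the number of these automorphisms. So there are at most $2\log_2|\mathrm{Aut}(G)|$ movable components.

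Mark one node in each of them. By condition 2, the probability that $Y$ passes and $Q_R(Y)$ contains a marked node is at most $2\log_2|\mathrm{Aut}(G)|\cdot\Lambda\lambda/n=o(1)$. Say that $R$ is *good* if $Y$ passes and $Q_R(Y)$ contains no marked node. This has probability at least $\alpha/3$.

*Passing to the whole graph.* Choose uniformly random disjoint $j$-subsets $D_1,\dots,D_m$ of $V\setminus S$. Put $R_i=V\setminus(S\cup D_i)$ and $Q_i=Q_{R_i}(Y)$. With probability at least $\alpha/6$, the number $g$ of good sets $R_i$ is at least $\alpha m/6\ge2\lambda$. Assume that this happens.

For a good $R_i$, the set $Q_i$ meets at most $\lambda-1$ of the sets $D_{i'}$. Since $g(\lambda-1)<\binom g2$, there are good $R_i,R_{i'}$ with $i\ne i'$ and $Q_i\cap D_{i'}=Q_{i'}\cap D_i=\emptyset$. By connectivity, $Q_i\subseteq Q_{i'}$ and $Q_{i'}\subseteq Q_i$. Call this common set $Q$.

Because $R_i\cup R_{i'}=V\setminus S$, the set $Q$ contains all neighbors of $Y$ and is a union of components of $H$. None of these components is movable.

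By condition 1, there are a node $u$ in a component $F$ of $H$ and a color-preserving isomorphism $\psi:F-u\to H[Q]$ such that $Y$ has color $\mathrm{col}(u)$ and neighborhood $\psi(N_H(u))$. Each component of $F-u$ has at most one color-preserving isomorphism onto an immovable component of $H$. Indeed, two different ones would yield an automorphism moving a node of their images.

Hence $u$ determines $\psi$, and so, given $X$, it determines $C_V(Y)$. We have found a family of at most $n$ cells that contains $C_V(Y)$ with probability at least $\alpha/6$. This contradicts Lemma 2. ∎

### A.8 Proof of Lemma 5

All adjacency in this proof refers to $H$. Call an integer $d\ge0$ *attainable* if there are constants $\alpha,a>0$ and, along some subsequence, sets $U\subseteq V\setminus S$ such that:

- $|U|\ge\alpha n$;
- every node of $U$ has degree at most $d$;
- every node of $H$ has at most $a$ neighbors in $U$.

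Suppose that, along a subsequence, every dominating set has at least $\delta n$ nodes, for a fixed $\delta>0$. Greedily select nodes that have more than $2/\delta$ undominated neighbors. At most $\delta n/2$ nodes are selected, so at least $\delta n/2$ remain undominated. Every node has at most $2/\delta$ neighbors among these. Their degrees thus sum to at most $2n/\delta$, and at least half of them have degree at most $8/\delta^2$. So some $d$ is attainable.

Let $d$ be the least attainable integer, with corresponding $U,\alpha,a$. By Lemma 4 with $\lambda=1$, only $o(n)$ nodes are isolated. Hence $d\ge1$, and after decreasing $\alpha$ we may assume that $U$ contains no isolated node. We show that $d-1$ is attainable, which is a contradiction.

*The test.* Put
$$\Lambda=6a(d+1)/\alpha,\qquad\Lambda'=6(\Lambda+1)/\alpha,\qquad\beta=\alpha/(3a\Lambda').$$
Take a $j$-split outside $S$ with $j=\lfloor\varepsilon n\rfloor$. Here $\varepsilon>0$ is a constant so small that $(d+1)j\le\alpha n/6$ and $2dj\le\beta n/2$. The error in Lemma 1 is $o(1)$.

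Call a node of $R$ *low* if its degree in $H[R]$ is at most $d$. Call a point or a node *modest* if it has at most $\Lambda$ low neighbors. Let $W$ be the set of $w\in R$ such that:

1. $w$ has degree at most $d-1$ in $H[R]$;
2. all neighbors of $w$ in $R$ are modest;
3. the modest points adjacent to $w$ have total mass at most $\Lambda'/n$.

A point passes if it is modest and has a neighbor in $W$. By condition 3,
$$\Pr(Y\text{ passes})\le\Lambda'\,\mathbb E|W|/n.\tag{4}$$

*The hidden node often passes.* Given $X$ and $R^+$, let $U'$ be the set of $u\in U$ such that:

- (i) $u$ and all its neighbors lie in $R^+$;
- (ii) no neighbor of $u$ is adjacent to more than $\Lambda$ nodes that have degree at most $d+1$ in $H[R^+]$;
- (iii) the points that are adjacent to $u$ and have at most $\Lambda+1$ neighbors in $U\cap R^+$ have total mass at most $\Lambda'/n$.

In expectation, at most $(d+1)j$ nodes of $U$ violate (i). At most $(d+1)n/\Lambda$ nodes of $R^+$ exceed the limit in (ii), so at most $a(d+1)n/\Lambda$ further nodes of $U$ violate (ii). The masses in (iii) sum to at most $\Lambda+1$ over $u\in U\cap R^+$, so at most $(\Lambda+1)n/\Lambda'$ further nodes violate (iii). Each of these three bounds is at most $\alpha n/6$. Hence $\mathbb E|U'|\ge\alpha n/2$.

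Suppose that $v$ is adjacent to some $u\in U'$. Then $u\in R$, and $u$ satisfies condition 1. Low nodes have degree at most $d+1$ in $H[R^+]$, so (ii) gives condition 2 and also shows that $X_v$ is modest. All nodes of $U\cap R$ are low, so a modest point has at most $\Lambda+1$ neighbors in $U\cap R^+$, and (iii) gives condition 3. Thus $u\in W$, and $X_v$ passes.

At least $|U'|/a$ nodes of $R^+$ have a neighbor in $U'$. So $X_v$ passes with probability at least $\alpha/(2a)$. Lemma 1 and (4) give $\mathbb E|W|\ge\beta n$ for large $n$.

*Passing to the whole graph.* Let $n'=n-|S|$. A node of degree at most $2d$ has a neighbor in $D$ with probability at most $2dj/n'$. A node of larger degree can be low only if more than half of its neighbors lie in $D$. By Markov's inequality, this has probability at most $2j/n'$. The expected number of low nodes with a neighbor in $D$ is therefore at most $2dj\le\beta n/2$.

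For some outcome, then, at least $\beta n/2$ nodes of $W$ have no neighbor in $D$. These nodes have degree at most $d-1$ in $H$. They are low and all their neighbors are modest, so every node of $H$ is adjacent to at most $\Lambda$ of them. Thus $d-1$ is attainable. ∎

### A.9 Proof of Lemma 6

Apply Lemma 3 to $G$ itself, with $S=\emptyset$, $\Delta=n$ and $L=\ell^3$. This gives a flip $H_0$ over a set $S_0$, with maximum degree $O(\ell^7)$ and with $|S_0|\le5n/\ell^3$. In particular, $\gamma(S_0)\le5n/\ell^2$. All adjacency in this proof refers to $H_0$.

*Small components.* Let $\lambda=\lceil\ell^{1+c/2}\rceil$, and let $Z$ be the union of the components with at most $\lambda$ nodes. Since $c<1$, Lemma 4 applies and gives $|Z|=o(n)$.

Given $X_{S_0}$, the tuple $X_Z$ lies in the set $\Sigma$ of tuples that have the colors and flipped adjacencies of $H_0[Z]$. Every color-preserving automorphism of $H_0[Z]$ extends to an automorphism of $G$. Permuting the coordinates of $\Sigma$ therefore produces at least $|Z|!/|\mathrm{Aut}(G)|$ disjoint sets of equal measure. By (3) and (1),
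$$\gamma(S_0\cup Z)\le\gamma(S_0)+\log\frac{n^{|Z|}\,|\mathrm{Aut}(G)|}{|Z|!}\le o(n).$$

*A forest in the large components.* Choose a root in each remaining component. There are at most $n/\lambda$ roots. By Lemma 5, $H_0$ has a dominating set of size $o(n)$. Add to it the roots and the nodes of $J'=J\setminus(S_0\cup Z)$.

In a connected graph, every dominating set extends to a connected set at most three times as large (Duchet & Meyniel, 1982). Indeed, while the set is disconnected, two of its components are at distance at most three. So there is a set $T'$ of $o(n)$ nodes in the large components that contains $J'$ and the roots, and that meets each large component in a connected set. Take $T'$ minimal under inclusion.

Order $T'$ component by component, starting each component at its root, so that every other node has an earlier neighbor. The *parent* of a non-root node is its earliest neighbor in $T'$. This defines a rooted forest. By minimality, all its non-root leaves lie in $J'$.

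For a non-root node $u$, let $s(u)$ be the number of children of its parent. The bound on the leaves shows that at most $2|J|$ nodes have $s(u)\ge2$. Since $s(u)=O(\ell^7)$,
$$\sum_u\log s(u)=O(|J|\log\ell).$$

*The cost of the forest.* For a non-root node $u$, let $C^u$ be the cell of $X_u$ over $S_0\cup Z$ together with the nodes of $T'$ that precede $u$. If $y\in C^u$, then the earliest node of $T'$ adjacent to $y$ is the parent of $u$. So all nodes $u$ with $y\in C^u$ have the same parent, and
$$\sum_u\mu(C^u)/s(u)\le1.$$
Let $q=o(n)$ be the number of non-root nodes. By Jensen's inequality,
$$\sum_u\log\big(n\mu(C^u)\big)\le q\log(n/q)+\sum_u\log s(u)\le o(n)+O(|J|\log\ell).$$

Add the nodes of $T'$ to $S_0\cup Z$ in order, applying (3) at each step. The roots cost at most $n\ell/\lambda=o(n)$ in total, and the last display bounds the cost of the other nodes. So $T=S_0\cup Z\cup T'$ is as required. ∎

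### A.10 Proof of Lemma 7

*A set with small color classes.* Apply Lemma 3 to the flip $H_0$ of Appendix A.9, with $L=(\log\ell)^2$. This gives a flip $H_1$ over a set $S_1$ of size $O(n/(\log\ell)^2)$, with maximum degree at most $\Delta_1=O((\log\ell)^5)$.

By Lemma 6, there is $T_1\supseteq S_1$ with $|T_1|=o(n)$ and $\gamma(T_1)\le o(n)$. By Lemma 5, the flip $H_1[V\setminus T_1]$ has a dominating set $J_1$ of size $o(n)$. Applying Lemma 6 again, we obtain $T\supseteq T_1\cup J_1$ with
$$|T|=o(n),\qquad\gamma(T)\le o(n\log\ell).$$

Every node $u\notin T$ has an $H_1$-neighbor $w\in J_1$. Any node outside $T$ with the same color over $T$ as $u$ is also an $H_1$-neighbor of $w$. So each color class over $T$ has at most $\Delta_1$ nodes.

*Cells over half of the nodes.* Let $n'=n-|T|$, and let $v_1,\dots,v_{n'}$ be a uniformly random ordering of $V\setminus T$. For $0\le i<n'$, define
$$M_i=n\,\mu\big(C_{T\cup\{v_1,\dots,v_i\}}(X_{v_{i+1}})\big).$$
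The ordering is exchangeable and cells shrink as nodes are added, so $\mathbb EM_i$ and $\mathbb E\log M_i$ are nonincreasing in $i$. Different colors give disjoint cells over $T$. Hence
$$\mathbb EM_i\le\mathbb EM_0\le n\Delta_1/n'\le2\Delta_1.$$
In particular, the positive part of $\log M_i$ has expectation at most $\log(1+2\Delta_1)=o(\log\ell)$.

On the other hand, (3) and (2) give
$$\sum_{i<n'}\mathbb E\log M_i\ge\gamma(V)-\gamma(T)\ge-o(n\log\ell).$$
With $k=\lceil n'/2\rceil$, monotonicity yields $\mathbb E\log M_k\ge-o(\log\ell)$. So the negative part of $\log M_k$ also has expectation $o(\log\ell)$.

Set $b=\ell^{c/30}$. By Markov's inequality, $\Pr(M_k<1/b)=o(1)$ and $\Pr(M_0>b)=o(1)$. Thus, for an $(n'-k)$-split outside $T$, the point $X_v$ passes the test
$$\mu(C_T(y))\le b/n\quad\text{and}\quad\mu(C_{T\cup R}(y))\ge1/(bn)\tag{5}$$
with probability $1-o(1)$. This test uses $X_T$ only as a multiset, and $K+\log\binom n{|T|}=o(n)$. By the second part of Lemma 1, $Y$ also passes with probability $1-o(1)$.

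*Combining two halves.* Let $R$ and $R'$ consist of the first $k$ and the last $k$ nodes of the random ordering. Each is a uniformly random $k$-subset of $V\setminus T$, and together they cover $V\setminus T$. With probability $1-o(1)$, the point $Y$ satisfies (5) for both sets. Moreover,
$$C_V(Y)=C_{T\cup R}(Y)\cap C_{T\cup R'}(Y).$$

Let $\mathcal L$ be the family of cells $C_V(y)$ of all points $y$ that satisfy (5) for both $R$ and $R'$. For such a point there are at most $bn$ choices of $C_{T\cup R}(y)$. Each choice determines $C_T(y)$. That cell has mass at most $b/n$, so it contains at most $b^2$ choices of $C_{T\cup R'}(y)$.

Therefore $|\mathcal L|\le b^3n=\ell^{c/10}n$, and $\Pr(C_V(Y)\in\mathcal L)=1-o(1)$. ∎
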